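# Multi-armed Bandits with Missing Outcome: A Short Regret Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online decisions often rest on feedback that is partly missing, and discarding the incomplete records can bias the reward estimates. Mahrooghi, Moradi, Akbari and Kiyavash showed that an upper confidence bound (UCB) algorithm has regret $O(\sqrt{\alpha T\log(T)\,nS})$ for sufficiently large $T$ when outcomes are missing at random (MAR) given a mediator of unknown distribution. Here $n$ is the number of arms, $\alpha$ is the exploration parameter, and $S$ is the average inverse observation probability. We give a half-page elementary proof of this theorem for the same algorithm. It yields explicit constants and holds for every $T\ge2$. We also give short proofs of their guarantees for a known mediator distribution and, after a necessary correction to the estimator, for outcomes missing not at random (MNAR). Finally, we strengthen their MAR lower bound so that it matches the upper bound in $S$.

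## 1 Introduction

Multi-armed bandit (MAB) algorithms choose repeatedly among actions whose rewards must be learned along the way. They are used to allocate treatments, advertisements and recommendations, and their classical analysis is short and well understood [2, 3, 4]. That analysis assumes that every reward is recorded. In a clinical trial, however, patients with side effects may skip the final examination. The recorded outcomes then misrepresent the treatment, and must be reweighted using an auxiliary variable such as the side effect itself.

Reweighting of this kind has a long history in statistics [5]. Analyzing a post-stratified mean conditionally on its stratum counts is classical [6], as is measuring its precision by the sum of its squared weights [7]. Zeng et al. [8] bound the bias and variance of such an estimator for i.i.d. data. For outcome-dependent missingness, D'Haultfœuille [9] identifies the weights through a moment equation. In bandits, Guinet et al. [10] obtain regret $\tilde O(\sqrt{T\sum_a1/\gamma_a})$ when there is no mediator and arm $a$ is observed with probability $\gamma_a$. Palomba [11] studies a different, doubly robust algorithm that uses covariates.

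The work closest to ours is that of Mahrooghi et al. [1], whose arXiv version we follow in all numbering and comparisons. We regard their MAR guarantee with an unknown mediator distribution [1, Theorem 4] as the main theorem, and we know of no proof of it other than theirs. That proof first treats a known distribution. It then accounts for estimating the distribution through a confidence interval for each conditional mean, an $\ell_1$ bound from distribution learning [12], and three asymptotic comparisons.

Our main contribution is a proof that needs none of these steps. The estimator is a weighted average of $s$ outcomes, and the algorithm's confidence width is a multiple of the Euclidean norm of the weights. Weights that sum to one have norm at least $1/\sqrt s$. The width therefore already covers the cost of not knowing the mediator distribution, which is the error of a single bounded average. We also give short proofs of three companion results in [1]. No result of [1] is used in any proof.

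Section 2 sets up the problem and states a counting lemma. Section 3 gives the results for MAR and MNAR outcomes, and Section 4 discusses limitations. The algorithms are in Appendix A and the proofs are in Appendix B.

## 2 Formalization and Problem Setup

There are $n\ge2$ arms and $T\ge2$ rounds. Each arm $a$ has its own i.i.d. sequence of triples $(M_i,O_i,Y_i)_{i\ge1}$, independent of the other arms, and its $i$-th pull uses the $i$-th triple [3, §4.6]. The agent sees the mediator $M_i$, which takes $K$ values, and the indicator $O_i\in\{0,1\}$. It sees the reward $Y_i$ only if $O_i=1$.

Let $\mu_a$ be the mean reward of arm $a$, let $a^*$ be an optimal arm, and put $\Delta_a=\mu_{a^*}-\mu_a$. If arm $a$ is pulled $T_a$ times, the regret is $R_T=\sum_a\Delta_aT_a$. We drop the subscript $a$ when one arm is fixed.

All algorithms below are *index policies*. They first pull each arm $\ell=\lceil\log^2T\rceil$ times, and then always pull an arm of largest index. The index $U_{a,s}\in(-\infty,\infty]$ of an arm with $s$ pulls is computed from its first $s$ observations. Write $\langle x\rangle=\min\{1,\max\{x,0\}\}$.

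**Lemma 1 (Counting).** *If $\Delta_a\le1$ for all $a$, then for any constants $c_a\ge0$ an index policy satisfies*

$$
\mathbb E[R_T]\le n\ell+2\sqrt{T\sum_ac_a^2}+\sum_a\sum_{s=\ell}^T\mathbb P\Big(U_{a,s}>\mu_a+\frac{c_a}{\sqrt s}\Big)+T\sum_{s=\ell}^T\mathbb E\langle\mu_{a^*}-U_{a^*,s}\rangle. \tag{1}
$$

This is the usual summation of confidence widths [4, Ch. 1], with the optimal arm handled in the spirit of [13]. Every sample size in (1) is deterministic, so only i.i.d. samples remain to be analyzed.

## 3 MAB with Missing Outcome

### 3.1 Missing At Random (MAR)

Let $p_{m,a}=\mathbb P(M=m\mid a)$, $\gamma_{m,a}=\mathbb P(O=1\mid m,a)$ and $\mu_{m,a}=\mathbb E[Y\mid m,a]$. Call $X$ *$v$-sub-Gaussian* if $\mathbb Ee^{uX}\le e^{u^2v/2}$ for all real $u$.

**Assumption 1 (Positivity).** All $p_{m,a}$ and $\gamma_{m,a}$ are positive.

**Assumption 2 (MAR).** For each arm, $O$ and $Y$ are independent given $M$.

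**Assumption 3 (Rewards).** Each $\mu_{m,a}$ lies in $[0,1]$, and $Y-\mu_{m,a}$ is $\sigma^2$-sub-Gaussian given $(m,a)$.

These are the assumptions of [1], where $\sigma$ is left implicit. The proofs there take $\sigma^2=1/4$, and the experiments take $\sigma^2=1$.

Consider the first $s$ samples of an arm. Let $\hat p_m$ be the fraction with $M_i=m$, and let $N_m$ be the number with $M_i=m$ and $O_i=1$. Let $\hat\mu_m$ be the mean of those $N_m$ rewards, or zero if there are none. Algorithm 1, which is [1, Algorithm 3], uses the index $U=\hat\mu+w$, where

$$
\hat\mu=\sum_m\hat p_m\hat\mu_m,\qquad V=\sum_m\frac{\hat p_m^2}{N_m},\qquad w=8\sqrt{\frac{\alpha\log T}{2}\,V}. \tag{2}
$$

We set $V=\infty$ if some $N_m=0$. To state the bounds, define

$$
P_a=\sum_m\frac{p_{m,a}}{\gamma_{m,a}},\qquad S=\frac1n\sum_aP_a,\qquad D=\sum_{a,m}\frac1{p_{m,a}\gamma_{m,a}}.
$$

**Theorem 1 (Main theorem: regret guarantee for Algorithm 1).** *Under Assumptions 1–3, for every $\alpha\ge\max\{1,\sigma^2\}$ and every $T\ge2$,*

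$$
\mathbb E[R_T]\le64\sqrt{\alpha T\log(T)\,nS}+n\ell+12D.
$$

The first term dominates once $T$ exceeds a threshold that depends only on $n$ and $D$. This proves [1, Theorem 4] for every $\alpha>1$ and every $\sigma^2\le1$, with an absolute constant and uniformly over the reward distributions.

When the $p_{m,a}$ are known, Algorithm 2 uses them in place of $\hat p_m$ and omits the factor 8. The next result gives [1, Theorem 3].

**Theorem 2 (Regret guarantee for Algorithm 2).** *Under Assumptions 1–3, for every $\alpha\ge\max\{1,4\sigma^2\}$ and every $T\ge2$,*

$$
\mathbb E[R_T]\le7\sqrt{\alpha T\log(T)\,nS}+n\ell+17D.
$$

The lower bound in [1, Theorem 5] is $\Omega(\sqrt{TnH})$, where $H\le S$ is the harmonic mean of the $P_a$. Two instances suffice to replace $H$ by $S$.

**Theorem 3 (Minimax lower bound for MAR).** *Fix positive $p_{m,a}$ and $\gamma_{m,a}$, and let $T\ge nS/\min_{m,a}\gamma_{m,a}^2$. For every policy there is an instance with these probabilities, satisfying Assumptions 1–3 with $\sigma^2=1$, on which $\mathbb E[R_T]\ge\sqrt{TnS}/12$.*

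**Discussion 1.** The error $\hat\mu-\mu$ can be split in two ways:

$$
\sum_mp_m(\hat\mu_m-\mu_m)+\sum_m(\hat p_m-p_m)\hat\mu_m
\quad=\quad
\sum_m\hat p_m(\hat\mu_m-\mu_m)+\sum_m(\hat p_m-p_m)\mu_m.
$$

The proof in [1] uses the left side. Its last sum multiplies two random quantities and is bounded term by term, which brings in $\|\hat p-p\|_1$ and the accuracy of every $\hat\mu_m$. On the right side, the last sum is a centered average of $s$ i.i.d. variables in $[0,1]$. Together with $V\ge1/s$, this makes the confidence interval valid at every sample size, however poor the estimates $\hat p_m$ and $\hat\mu_m$ are.

**Discussion 2.** The argument in [1] requires $\log T\ge2\alpha/p_{m,a}^2$ for all $m$ and $a$, and hence $T\ge e^{2\alpha K^2}$. Our proof needs no such condition, and it works with any $\ell\ge1$. A single initial pull of each arm is therefore enough.

### 3.2 Missing Not At Random (MNAR)

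We now replace Assumptions 1–3 by the setting of [1, §3.3]. The reward takes $L$ values with $\sum_y|y|=1$, so that $\Delta_a\le1$. All norms are $\infty$-norms, and $\dagger$ denotes the pseudo-inverse. Put

$$
\Theta_a=[\mathbb P(m,y,O=1\mid a)]_{K\times L},\qquad b_a=[\mathbb P(m,O=0\mid a)]_{K\times1}.
$$

Also let $\gamma_{y,a}=\mathbb P(O=1\mid y,a)$, $\gamma_a=\min_y\gamma_{y,a}$ and $\rho_a=\mathbb P(O=1\mid a)$.

**Assumption 4 (MNAR).** For each arm, $O$ and $M$ are independent given $Y$.

**Assumption 5 (Completeness and bounded condition number).** Each $\Theta_a$ has rank $L$, and $\|\Theta_a\|\|\Theta_a^\dagger\|\le C_a$ for a known $C_a$.

Let $\hat\Theta,\hat b,\hat\rho$ be the corresponding frequencies among the first $s$ samples of an arm. Algorithm 3 uses the index $U=\hat\mu+\hat W\sqrt{\alpha\log(T)/s}$, where

$$
\hat x=\mathbf 1+\hat\Theta^\dagger\hat b,\qquad
\hat\mu=\sum_{m,y}y\,\hat x_y\hat\Theta_{m,y},\qquad
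\hat W=\Big(\frac{8LC_a}{\|\hat\Theta\|}+\frac K{\sqrt{\hat\rho}}\Big)\max_y\hat x_y. \tag{3}
$$

**Theorem 4 (Regret guarantee for Algorithm 3).** *Under Assumptions 4 and 5 there is a $T_0$, depending only on $K$, $L$ and $(C_a,\gamma_a)_a$, such that for all $\alpha\ge1$ and $T\ge T_0$,*

$$
\mathbb E[R_T]\le40\sqrt{\alpha T\log(T)\sum_aS_a^2}+n\ell+16KL,\qquad
S_a=\max\Big\{\frac{LC_a}{\gamma_a\|\Theta_a\|},\frac K{\gamma_a\sqrt{\rho_a}}\Big\}.
$$

This is the MNAR rate stated in [1]. Our proof replaces the matrix perturbation theorem [14] used there by an exact identity.

**Remark.** Algorithm 3 differs from [1, Algorithm 4] in one normalization. The printed pseudo-code computes $\hat\mu$ from frequencies conditional on $O=1$, so it estimates $\mu_a/\rho_a$ rather than $\mu_a$. The correction is necessary. Take $M=Y\in\{0,1\}$. Let arm 1 have mean $1/2$ and be always observed, and let arm 2 have mean $1/4$ and be observed independently with probability $1/4$. By the strong law, the uncorrected indices tend to $1/2$ and $1$ as $T\to\infty$, uniformly over $s\ge\ell$. The regret is then $(1/4-o(1))T$.

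## 4 Limitations and Concluding Remarks

The MAR guarantee of [1] follows from one decomposition of the error and textbook tail bounds. Its leading term is optimal up to a factor of order $\sqrt{\alpha\log T}$. The additive term $D$ still grows with the number of mediator values, and we have not optimized the constants. In the MNAR case, the threshold $T_0$ comes from compactness and is not explicit. We have not treated the results of [1] on missing mediators or on policies that ignore the mediator.

# Appendix

Section A specifies the algorithms. Section B gives the proofs, beginning with Lemma 1 and Theorem 1, which together form the whole proof of the main theorem.

## A Main Algorithms

Each algorithm pulls every arm $\ell$ times and then pulls an arm of largest index in each round, stopping after $T$ rounds in total. Ties are broken arbitrarily.

**Algorithm 1 (MAR, unknown $p_{m,a}$).** The index is $\hat\mu+w$, as in (2). One may instead omit from $V$ the mediator values not yet seen, reading $0/0$ as $0$. The proof is the same under both conventions.

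**Algorithm 2 (MAR, known $p_{m,a}$).** The index is $\sum_mp_m\hat\mu_m+\tilde w$, where $\tilde w=\sqrt{\alpha\log(T)\tilde V/2}$ and $\tilde V=\sum_mp_m^2/N_m\in(0,\infty]$. This is [1, Algorithm 2].

**Algorithm 3 (MNAR).** The index is $\hat\mu+\hat W\sqrt{\alpha\log(T)/s}$, as in (3), or $\infty$ if no reward has been observed.

## B Technical Proofs

The upper bounds use two standard inequalities.

**(H)** *Hoeffding* [3, Ch. 5]. If the $X_i$ are independent and $v$-sub-Gaussian, then $\mathbb P(\sum_i\lambda_iX_i>x)\le\exp\big(-x^2/(2v\sum_i\lambda_i^2)\big)$ for real $\lambda_i$ and $x\ge0$. A centered variable confined to an interval of length $d$ is $d^2/4$-sub-Gaussian.

**(C)** *Chernoff* [15, Theorems 4.4 and 4.5]. If $B\sim\mathrm{Bin}(s,q)$, then $\mathbb P(B\ge2sq)\le e^{-sq/3}$ and $\mathbb P(B\le sq/2)\le e^{-sq/8}$.

### Proof of Lemma 1

The initial phase costs at most $n\ell$. Suppose a later round pulls arm $a$, when $a$ has $s$ samples and $a^*$ has $r$. Then $U_{a,s}\ge U_{a^*,r}$. So either $U_{a,s}>\mu_a+c_a/\sqrt s$, or $\Delta_a-c_a/\sqrt s\le\mu_{a^*}-U_{a^*,r}$. Since $\Delta_a\le1$, in both cases

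$$
\Delta_a\le\frac{c_a}{\sqrt s}+\mathbb 1\Big\{U_{a,s}>\mu_a+\frac{c_a}{\sqrt s}\Big\}+\sum_{r'=\ell}^T\langle\mu_{a^*}-U_{a^*,r'}\rangle.
$$

Sum over the rounds, in which each pair $(a,s)$ occurs at most once. The first terms total at most $2\sum_ac_a\sqrt{T_a}\le2\sqrt{T\sum_ac_a^2}$, by Cauchy–Schwarz. Taking expectations gives (1). ∎

### Proof of Theorem 1

Fix an arm and a deterministic sample size $s\ge1$.

*The interval covers the mean.* When $V<\infty$, put $\lambda_i=O_i\,\hat p_{M_i}/N_{M_i}$ for $i\le s$. Grouping by mediator value gives $\sum_i\lambda_i=1$ and $\sum_i\lambda_i^2=V$. Hence $V\ge1/s$ by Cauchy–Schwarz. The same grouping gives

$$
\hat\mu-\mu=\underbrace{\sum_{i\le s}\lambda_i(Y_i-\mu_{M_i})}_{X}+\underbrace{\frac1s\sum_{i\le s}(\mu_{M_i}-\mu)}_{Z}.
$$

Let $\mathcal G$ be the $\sigma$-field generated by $(M_i,O_i)_{i\le s}$. It determines $V$ and the weights. Given $\mathcal G$, the variables $Y_i-\mu_{M_i}$ are independent, and they are $\sigma^2$-sub-Gaussian by Assumptions 2 and 3. Unconditionally, the $\mu_{M_i}$ are i.i.d. in $[0,1]$ with mean $\mu$. Since $w/2=\sqrt{8\alpha V\log T}\ge\sqrt{8\alpha\log(T)/s}$, (H) gives

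$$
\mathbb P(|X|>w/2\mid\mathcal G)\le2T^{-4\alpha/\sigma^2}\ \text{ on }\{V<\infty\},\qquad \mathbb P(|Z|>w/2)\le2T^{-16\alpha}.
$$

Coverage is automatic when $V=\infty$. Therefore

$$
\mathbb P(|\hat\mu-\mu|>w)\le4T^{-4}. \tag{4}
$$

*The interval is rarely wide.* If $\hat p_m\le2p_m$ and $N_m\ge sp_m\gamma_m/2$ for all $m$, then $V\le8P_a/s$. Now $s\hat p_m\sim\mathrm{Bin}(s,p_m)$ and $N_m\sim\mathrm{Bin}(s,p_m\gamma_m)$. Write $V_{a,s}$ for $V$. By (C) and $\sum_{s\ge1}e^{-sx}\le1/x$,

$$
\sum_a\sum_{s\ge1}\mathbb P\Big(V_{a,s}>\frac{8P_a}s\Big)\le\sum_{a,m}\Big(\frac3{p_{m,a}}+\frac8{p_{m,a}\gamma_{m,a}}\Big)\le11D. \tag{5}
$$

*Summation.* Take $c_a=32\sqrt{\alpha P_a\log T}$. If $|\hat\mu-\mu|\le w$, then $\mu\le U\le\mu+2w$. If $V\le8P_a/s$, then $2w\le c_a/\sqrt s$. Substituting (4) and (5) into (1) gives

$$
\mathbb E[R_T]\le n\ell+64\sqrt{\alpha T\log(T)\,nS}+(11D+4nT^{-3})+4T^{-2}.
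$$

Finally, $4nT^{-3}+4T^{-2}\le n/2+1\le n\le D$. ∎

### Proof of Theorem 2

Condition on $\mathcal G$ as above, and suppose $\tilde V<\infty$. The error $\tilde X=\sum_mp_m\hat\mu_m-\mu$ has the form of $X$, with weights $O_ip_{M_i}/N_{M_i}$ whose squares sum to $\tilde V$. By (H) and $\sigma^2\le\alpha/4$, for either sign and all $x\ge0$,

$$
\mathbb P(\pm\tilde X>\tilde w+x\mid\mathcal G)\le T^{-1}e^{-2x^2/(\alpha\tilde V)}. \tag{6}
$$

Integrating over $x\in[0,1]$ gives $T\,\mathbb E[\langle\mu-U\rangle\mid\mathcal G]\le\min\{1,\sqrt{\alpha\tilde V/2}\}$. This also holds when $\tilde V=\infty$. The bound on $N_m$ used for (5) gives $\sum_{a,s}\mathbb P(\tilde V_{a,s}>2P_a/s)\le8D$.

Take $c_a=2\sqrt{\alpha P_a\log T}$ in (1). The second term is $4\sqrt{\alpha T\log(T)\,nS}$. The third is at most $n+8D\le9D$, by (6) with $x=0$. The fourth is at most

$$
\sum_{s\le T}\sqrt{\alpha P_{a^*}/s}+8D\le2\sqrt{\alpha TnS}+8D.
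$$

The claim follows because $2\le3\sqrt{\log T}$. ∎

### Proof of Theorem 3

We combine the two-instance method of [3, Ch. 15] with the perturbation proportional to $1/\gamma_{m,a}$ used in [1]. A bound of similar shape for unequal loss ranges appears in [16].

Let arm 1 have the smallest $P_a$. Put $Q=\sum_{a\ne1}P_a\ge nS/2$ and $\Delta=\frac12\sqrt{Q/T}$. Given $(m,a)$, rewards are $\mathcal N(\mu_{m,a},1)$ and independent of $O$.

In instance $\nu$, let $\mu_{m,1}=\Delta$ for all $m$, and let all other means be zero. Since $\sum_{a\ne1}\mathbb E_\nu T_a\le T$, some $j\ne1$ has $\mathbb E_\nu T_j\le TP_j/Q$. Instance $\nu'$ differs only in that $\mu_{m,j}=2\Delta/(P_j\gamma_{m,j})$, so arm $j$ has mean $2\Delta$. All means lie in $[0,1]$, because $P_j\ge1$ and $2\Delta\le\min_{m,a}\gamma_{m,a}$.

By the chain rule [3, Lemma 15.1], the divergence between the laws of the two observed histories is $\mathbb E_\nu T_j$ times the divergence of one observation from arm $j$:

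$$
\mathrm{KL}=\mathbb E_\nu T_j\sum_m\frac{p_{m,j}\gamma_{m,j}}2\Big(\frac{2\Delta}{P_j\gamma_{m,j}}\Big)^2=\mathbb E_\nu T_j\,\frac{2\Delta^2}{P_j}\le\frac12.
$$

Pinsker's inequality bounds the total variation distance by $\sqrt{\mathrm{KL}/2}\le1/2$. Hence $\mathbb E_\nu T_1-\mathbb E_{\nu'}T_1\le T/2$, and

$$
\mathbb E_\nu R_T+\mathbb E_{\nu'}R_T\ge\Delta(T-\mathbb E_\nu T_1)+\Delta\,\mathbb E_{\nu'}T_1\ge\Delta T/2.
$$

One of the two regrets is thus at least $\Delta T/4=\sqrt{QT}/8\ge\sqrt{TnS}/12$. ∎

### Proof of Theorem 4

We may assume $n\le T$, since otherwise $R_T\le n\ell$. Fix an arm and $s\ge\ell$. Put $x_y=1/\gamma_{y,a}$ and $\varepsilon=\sqrt{\alpha\log(T)/s}$.

*An exact identity.* Define a scalar $z$ and a vector $r\in\mathbb R^K$ by

$$
z=\frac1s\sum_{i\le s}O_iY_ix_{Y_i}-\mu,\qquad r_m=\frac1s\sum_{i\le s}\mathbb 1\{M_i=m\}(1-O_ix_{Y_i}).
$$

Assumption 4 gives $\mathbb E[Ox_Y\mid M,Y]=1$, as in [9]. So $z$ and the $r_m$ are averages of centered i.i.d. variables, each confined to an interval of length $1/\gamma_a$. By definition, $r=\hat b-\hat\Theta(x-\mathbf 1)$. If $\hat\Theta$ has rank $L$, then $\hat\Theta^\dagger\hat\Theta=I$, and hence $\hat x-x=\hat\Theta^\dagger r$. Since $|Y_i|\le1$,

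$$
|\hat\mu-\mu|=\Big|z+\frac1s\sum_{i\le s}O_iY_i(\hat x-x)_{Y_i}\Big|\le|z|+\|\hat\Theta^\dagger\|\,\|r\|. \tag{7}
$$

*The width.* Consider the conditions

$$
\operatorname{rank}\hat\Theta=L,\qquad(1+\|\hat\Theta^\dagger\|)/\gamma_a<\hat W<10S_a. \tag{8}
$$

They hold when $(\hat\Theta,\hat b)=(\Theta,b)$. Indeed, $\mathbb Er=0$ then gives $\hat x=x$, so $(1+8\|\Theta^\dagger\|)/\gamma_a\le\hat W\le9S_a$. The conditions are open jointly in the true law and the frequencies, because $A^\dagger=(A^\top A)^{-1}A^\top$ is continuous at matrices of rank $L$. Hence (8) holds whenever every entry of $(\hat\Theta,\hat b)$ is within some $\delta>0$ of its mean.

One $\delta$ serves all laws with the given $K,L,C_a,\gamma_a$, because these laws form a compact set. To check this, note that $\|\Theta\|\ge\gamma_a/K$, so $\|\Theta v\|\ge\gamma_a\|v\|/(KC_a)$ for all $v$. Limits of such matrices therefore have rank $L$, and they satisfy Assumption 5 by continuity.

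*Summation.* Choose $T_0$ so that $\log T_0\ge\delta^{-2}$ for every arm. By (H) and $s\ge\log^2T$, each of the $K(L+1)$ entries of $(\hat\Theta,\hat b)$ deviates by more than $\delta$ with probability at most $2T^{-2}$. Likewise, each of $|z|,|r_1|,\dots,|r_K|$ exceeds $\varepsilon/\gamma_a$ with probability at most $2T^{-2}$.

Outside an event of probability at most $8KLT^{-2}$, (7) and (8) therefore give $|\hat\mu-\mu|\le\hat W\varepsilon$, and so $\mu\le U\le\mu+20S_a\varepsilon$. Apply Lemma 1 with $c_a=20S_a\sqrt{\alpha\log T}$. The last two terms of (1) total at most $8KLT^{-2}(nT+T^2)\le16KL$. ∎
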